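# Sampling Completions of Partial Colorings of $G(n,d/n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary inspects $G\sim G(n,d/n)$ and colors some of its vertices. We ask how many colors $q$ are needed to sample efficiently from the proper colorings that complete the adversary's choice. The answer is governed by $\beta=d\,\mathbb P[\mathrm{Po}(d)\ge q-2]$, the branching ratio of the vertices of degree at least $q$.

If $d$ is large and $\beta$ is below an absolute constant, then with high probability the completions of every partial coloring can be approximately sampled and counted in polynomial time. For every $q\ge4$, deciding whether a completion exists takes polynomial time when $\beta<1$. It is NP-hard under randomized reductions when $\beta>1$, provided $G$ is $(q-1)$-colorable with high probability. For large $d$, these results place the computational threshold at
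$$q=d+\sqrt{d\,(2\log d-\log\log d+O(1))}.$$

The sampler is a block dynamics. We analyze it by a Bochner inequality that allows high-degree vertices on the boundary of a block.

## 1 Introduction

Samplers for spin systems are often needed in conditional form: some spins are observed or imposed, and the others must be drawn given them. For proper colorings, this means completing a partial coloring uniformly at random. When $q$ exceeds the maximum degree, conditioning leaves every vertex with more colors than uncolored neighbors. On $G(n,d/n)$ with fixed $q$ this fails, because a positive fraction of the vertices have degree at least $q$.

Without conditioning, sampling on $G(n,d/n)$ is increasingly well understood. Mossel and Sly [MS10] proved that Glauber dynamics mixes rapidly with a number of colors depending only on $d$. The requirement was lowered to $O(d)$ by Efthymiou [Eft14], to about $1.763d$ by Efthymiou, Hayes, Štefankovič and Vigoda [EHSV18], to $(1+\varepsilon)d$ by Li and Yang [LY26], and to $d+d^{1/2+\varepsilon}$ by Schiller [Sch26]. Other algorithms go much further. Galanis and Zhang [GZ26] sample with error $n^{-\omega(1)}$ for $q\ge d/\log d$, and [ZF26] approximately counts for $q\ge(1+\varepsilon)d/(2\log d)$.

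These results suggest that the surplus of roughly $\sqrt d$ colors in Schiller's theorem is an artifact of a proof that controls all boundary conditions at once. We ask what such control costs. It turns out that a surplus is necessary for every efficient algorithm, unless $\mathrm{NP}=\mathrm{RP}$, and we determine it up to an additive $O(\sqrt{d/\log d})$.

### 1.1 Main results

Throughout, the rational number $d>0$ and the integer $q$ are fixed as $n\to\infty$. A *partial coloring* assigns colors from $[q]$ to an arbitrary set of vertices. A *completion* is a proper $q$-coloring that agrees with it. Call a vertex *saturated* if its degree is at least $q$. The saturated vertices induce a subgraph with branching ratio
$$\beta=\beta(d,q):=d\;\mathbb P[\mathrm{Po}(d)\ge q-2].$$

**Theorem 1.1 (Main theorem).** *There is an absolute constant $\beta_0>0$ such that the following holds for all sufficiently large $d$ and all $q$ with $\beta(d,q)\le\beta_0$. There is a randomized algorithm, running in time polynomial in $n$ and $1/\varepsilon$, such that with probability $1-o(1)$ over $G\sim G(n,d/n)$, for every partial coloring of $G$ and every $\varepsilon\in(0,1)$:*

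1. *it approximates the number of completions within a factor $1\pm\varepsilon$, with probability at least $3/4$;*
2. *if a completion exists, it samples one within total variation distance $\varepsilon$ of uniform.*

Call a task *hard on $G(n,d/n)$* if the following would imply $\mathrm{NP}=\mathrm{RP}$: some randomized polynomial-time algorithm performs the task for all partial colorings of $G$, on a set of graphs $G$ whose probability is bounded away from zero.

**Theorem 1.2 (Exact threshold for existence).** *Let $q\ge4$ and $d>0$.*

1. *If $\beta<1$, a polynomial-time algorithm decides whether a completion exists, for every partial coloring, with probability $1-o(1)$ over $G$.*
2. *If $\beta>1$ and $G$ is $(q-1)$-colorable with high probability, then deciding whether a completion exists is hard on $G(n,d/n)$. Hence so is approximate counting.*
3. *If $\beta>1$ and a $(q-1)$-coloring of $G$ can be found in polynomial time with high probability, then sampling within total variation distance $1/2$ is hard on $G(n,d/n)$, even when one completion is supplied.*

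The colorability hypotheses hold around the threshold for every $q\ge4$. Indeed, $\beta$ is increasing in $d$ and exceeds $1$ at $d=q-2$. For $d<q-2$ the $(q-1)$-core is empty with high probability, since its threshold is $\min_\lambda\lambda/\mathbb P[\mathrm{Po}(\lambda)\ge q-2]\ge q-2$ [PSW96]. For example, with four colors the existence problem turns hard at $d\approx1.83$.

**Corollary 1.3.** *Put $q_d(t)=d+\sqrt{d(2\log d-\log\log d+t)}$. There is an absolute constant $t_0$ such that, for all sufficiently large $d$, Theorem 1.1 applies when $q\ge q_d(t_0)$, while deciding, counting and sampling are all hard on $G(n,d/n)$ when $2d/\log d\le q\le q_d(-3)$.*

The complexity of sampling for $\beta_0<\beta\le1$ remains open. This is a window of $O(\sqrt{d/\log d})$ colors. We have not optimized any constants, and the exponent in the running time depends on $d$.

### 1.2 Technical overview

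The hardness proof precolors the neighbors of a saturated vertex so that two colors remain. A path of such vertices transmits a constraint over any distance. When $\beta>1$, there are enough of these paths to embed any constraint system of size $n^{\Omega(1)}$.

For the sampler we follow the plan of [Sch26]. We place the high-degree vertices, or *hubs*, in blocks, and show $\mathcal L^2\succeq c\mathcal L$ for a generator $\mathcal L$ of the block dynamics. In [Sch26], every hub is surrounded by a buffer of low-degree vertices. In our range hubs have density $\Theta(1/d)$, so even buffers of depth one would merge into a giant block. Three ingredients replace them.

1. **Eliminating unbuffered blocks.** Each vertex outside the blocks divides its diagonal term in $\mathcal L^2$ among the adjacent blocks. The share that a block needs from a set of neighbors is, roughly, its squared maximal correlation with that set (Lemma 3.5). This number may be close to one.
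2. **Finding enough shares.** A vertex cannot give a large share to two clusters of hubs. However, high degrees are unlikely, so few neighbors of a cluster face a large demand from elsewhere. The quadratic exponent of the Poisson tail leaves a constant-factor margin (Lemma 3.8).
3. **A forest of exceptions.** We score subtrees by how unlikely they are. After deleting $O(\log\log n)$ vertices, the unlikely subtrees together induce a forest (Lemma 4.2). No diameter bound is needed.

### 1.3 Comparison to related work

The closest algorithmic results are [LY26], which bounds coupling independence under every feasible conditioning for $q\ge(1+\varepsilon)d$, and [Sch26], whose theorem is stated without conditioning. Theorem 1.1 needs fewer colors than both. Unlike them, we make no claim about single-site dynamics, which can be reducible after conditioning: two adjacent saturated vertices may be left with the same two colors. Mizgerd's theorem for $\Delta+2$ colors [Miz26] does not cover saturated vertices. The authors of [ZF26] note that the usual reduction from sampling to counting requires counting completions. Corollary 1.3 shows that this is hard for arbitrary partial colorings far into the range where unconditioned counting is easy.

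Several of our tools are borrowed. The singleton identity is due to Haqi [Haq26], following [BCDP06]. Chen and Liu [CL26] retain the commuting terms between neighbors of a common vertex, as we do. The accelerated block generator, the edge correlation bound, and the estimate of port covariances by path sums come from [Sch26]. The convexity bound on available colors goes back to Dyer and Frieze [DF03].

On the hardness side, high-degree paths are a known obstruction to strong spatial mixing on $G(n,d/n)$; see Yin [Yin14]. David and Feige [DF16] proved hardness for colorings planted adversarially in a much denser random graph. Forcing along two-element lists is standard, and insulating a precoloring with one spare color is an idea of Albertson [Alb98].

## 2 Preliminaries

### 2.1 Graphs

We write $\deg v$ for the degree in $G$, even when working in a subgraph, and $(x)_c$ for the falling factorial. A *subtree* is a subgraph that is a tree. A *unicyclic* graph is connected and has exactly one cycle. The set $\partial B$ consists of the neighbors of $B$ outside $B$.

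Let $\xi\sim\mathrm{Po}(d)$. Cramér's moderate deviation estimate gives, as $d,z\to\infty$ with $z=o(d^{1/6})$,
$$\mathbb P[\xi\ge d+z\sqrt d]=(1+o(1))\frac{e^{-z^2/2}}{z\sqrt{2\pi}}.\tag{2.1}$$

With high probability, $G$ has maximum degree at most $\log n$ and $m=(1+o(1))dn/2$ edges. Also, $n^{-1}\sum_vg(\deg v)\to\mathbb Eg(\xi)$ in probability for each fixed $g$ of at most exponential growth. We call degree sequences with these properties *typical*.

Given its degrees, $G$ is the configuration multigraph conditioned on being simple. For typical degrees, this event has probability bounded away from zero [Jan09]. Thus a fixed graph $Y$ with $e<m$ edges satisfies
$$\mathbb P[Y\subseteq G\mid\text{degrees}]\le O_d(1)\,(2m-2e)^{-e}\prod_{v\in Y}(\deg v)_{\deg_Yv}.\tag{2.2}$$

### 2.2 Colorings and conditional measures

Fix a partial coloring that has a completion. Let $G'$ be the graph induced by the uncolored vertices, and let $\sigma$ be a uniformly random completion. Norms and inner products of functions refer to its law.

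For $X\subseteq V(G')$, let $P_X$ be conditional expectation given all colors outside $X$, and put $Q_X=I-P_X$. These are orthogonal projections. Projections belonging to disjoint, nonadjacent sets commute.

Let $A_u$ be the set of colors absent from the neighbors of $u$. Put
$$H_u=|A_u|\,Q_u,\qquad H_S=\sum_{u\in S}H_u.$$

### 2.3 Spectral gaps and maximal correlation

If $\mathcal L\succeq0$ has only constants in its kernel and $\|\mathcal Lf\|^2\ge c\langle f,\mathcal Lf\rangle$ for all $f$, then its spectral gap is at least $c$.

For finite random variables $X,Y$, the *squared maximal correlation* $\gamma(X,Y)$ is the least $\gamma$ such that $\operatorname{Var}\mathbb E[g(X)\mid Y]\le\gamma\operatorname{Var}g(X)$ for all $g$. It is symmetric, and it equals the top eigenvalue of the two-step kernel $X\to Y\to X$ on centered functions. The *Dobrushin coefficient* of a kernel is the largest total variation distance between two of its rows. We use two standard facts.

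- **(M1)** $\gamma(X,Y)$ is at most the Dobrushin coefficient of the two-step kernel, and hence at most the product of the coefficients of $X\to Y$ and $Y\to X$.
- **(M2)** If $X,Y,Z$ is a Markov chain, then $\gamma(X,Z)\le\gamma(X,Y)\gamma(Y,Z)$.

## 3 Spectral gap for block dynamics

In Sections 3 and 4, $d$ is sufficiently large. Asymptotic notation without a subscript refers to $d\to\infty$.

### 3.1 Block partition

Let $\Delta$ be the least integer with $d\,\mathbb P[\xi>\Delta]\le10^{-8}$, and put $a=\Delta-d$. By (2.1), $a^2=(2+o(1))d\log d$.

A vertex is a *hub* if its degree exceeds $\Delta$, and *light* otherwise. Put $j_v=\max\{0,\deg v-\Delta\}$. For light $u$, put
$$y_u=\max\{0,\deg u-d\}/a\in[0,1],$$
and call $u$ *tight* if $y_u>0.9$.

Let $\mathbf A$ be the adjacency matrix of the light vertices and $\mathbf J$ the all-ones matrix. We assume that, for an absolute constant $K_0\ge1$,
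$$\big\|\mathbf A-\tfrac dn\mathbf J\big\|\le K_0\sqrt d,\qquad\text{and at most }nd^{-0.8}\text{ vertices are tight}.\tag{3.1}$$
Section 6 verifies this assumption. Fix
$$\omega=e^{-120},\qquad\delta=10^{-6}\omega^2,\qquad K=200K_0^2/\delta^2,\qquad s=Kd/a.$$
Then $s=d^{1/2-o(1)}$ and $s\le a\le s\log d$. We assume $q\ge\Delta+s$. Consequently,
$$q-\deg u\ge s_u:=s+(1-y_u)a\ \text{ for light }u,\qquad q-\deg v\ge s-j_v\ \text{ for all }v.$$
A light vertex that is not tight has $s_u\ge a/10$.

Define the *score* of a subgraph $Y$ by
$$\operatorname{sc}(Y)=\sum_{v\in Y}\big(\psi(v)+\log_d(\deg_Y(v)!)\big),\qquad
\psi(v)=\begin{cases}y_v^2-1.001&v\text{ light},\\ 1/\log d+1.99\,j_v/a&v\text{ a hub}.\end{cases}$$
Informally, a given vertex lies in a subgraph like $Y$ with probability at most $d^{-\operatorname{sc}(Y)}$. For a tree $T$, let $\operatorname{len}(T)$ be the largest number of light vertices on a path in $T$. A vertex of $G'$ is *safe* if every subtree $T$ of $G'$ containing it satisfies
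$$\operatorname{sc}(T)<30(\operatorname{len}(T)+1).$$

A *cluster* is a component of the subgraph of $G'$ induced by the hubs. Let $W\subseteq V(G')$ contain all hubs of $G'$. The components of $G'[W]$ are the *blocks*, and the vertices of $U=V(G')\setminus W$ are the *singletons*. The *nodes* of a block are its clusters and its individual light vertices. A node adjacent to a singleton is a *port*. Neighbors and boundaries are taken in $G'$.

**Definition 3.1 (Valid partition).** The partition is *valid* if:

- **(V1)** all singletons and all vertices of ports are safe;
- **(V2)** every cycle of $G'$ has at least three light vertices;
- **(V3)** $B\cup\partial B$ induces a tree for every block $B$, and the edges between singletons and light ports form a forest.

**Theorem 3.2 (Spectral gap).** *Assume (3.1) and $q\ge\Delta+s$. For every partial coloring that has a completion, and every valid partition of $G'$, the generator $L=\sum_{u\in U}Q_u+\sum_BQ_B$ has spectral gap at least $\delta^2/(4\Delta q)$.*

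We first record what safety implies locally. For a cluster $C$, put
$$x_C=\frac1a\sum_{h\in C}j_h,\qquad m_C=\sum_{h\in C}\psi(h)=\frac{|C|}{\log d}+1.99\,x_C.$$
A vertex $u\in\partial C$ is *ordinary for $C$* if
$$y_u^2+1.99\sum_{C'\sim u,\ C'\ne C}x_{C'}\le0.51,\tag{3.2}$$
where the sum is over the other clusters adjacent to $u$. Otherwise $u$ is *exceptional for $C$*.

**Lemma 3.3 (Neighborhoods of safe vertices).** *Assume (V2).*

*(a) If a light vertex $u$, or a vertex of a cluster adjacent to $u$, is safe, then the clusters adjacent to $u$ have $x_C\le32$ and at most $62\log d$ vertices in total.*

*(b) A star containing a safe vertex has at most $d^{0.3}$ tight leaves.*

*(c) A safe hub $h\in C$ has at most $d^{0.495}$ neighbors that are exceptional for $C$.*

*Proof.* For (a), $u$ and its adjacent clusters form a tree with $\operatorname{len}=1$. Hence $\sum_{C\sim u}m_C<61.001$.

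For (b), a star with $t>d^{0.3}$ tight leaves and no others has $\operatorname{len}\le3$. Since $t!\ge(t/e)^t$, its score is at least $t(0.81-1.001+0.3-o(1))-1.001>120$. Adding one more leaf changes neither conclusion.

For (c), take $h$, its $t>d^{0.495}$ exceptional neighbors, and all other clusters adjacent to them. By (V2), these clusters are distinct, so we obtain a subtree with $\operatorname{len}\le2$. Its score is at least $t(0.51-1.001+0.495-o(1))>90$. ∎

For the rest of the section, assume the hypotheses of Theorem 3.2.

### 3.2 The contribution of singletons

**Lemma 3.4.** *Give nonnegative weights $w_S$ to a family of independent sets $S\subseteq U$, with $\sum_{S\ni u}w_S\le1-2\delta$ for every $u$. Then*
$$\|H_Uf\|^2\ge\delta\sum_{u\in U}\|H_uf\|^2+\sum_Sw_S\|H_Sf\|^2.$$

*Proof.* We first show that every $z\in\mathbb R^U$ satisfies
$$z^\top\mathbf Az\ge-\frac\delta2\sum_us_uz_u^2.\tag{3.3}$$
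Write $z=z_0+z_1$, where $z_1$ is the part on tight vertices, and let $\mathbf M=\mathbf A-\frac dn\mathbf J$. Lemma 3.3(b) and (3.1) give $z_1^\top\mathbf Mz_1\ge-(d^{0.3}+d^{0.2})\|z_1\|^2$. Therefore
$$z^\top\mathbf Az\ge z^\top\mathbf Mz\ge-K_0\sqrt d\,\|z_0\|^2-2K_0\sqrt d\,\|z_0\|\|z_1\|-2d^{0.3}\|z_1\|^2.$$
By the choice of $K$, the middle term has absolute value at most $\frac{\delta a}{40}\|z_0\|^2+\frac{\delta s}5\|z_1\|^2$. The right side is thus at least $-\frac{\delta a}{20}\|z_0\|^2-\frac{\delta s}2\|z_1\|^2$, which proves (3.3).

Let $g_u^c$ be the change in $f$ when $u$ is recolored with $c$, and set $g_u^c=0$ if $c\notin A_u$. Then
$$H_uf=-\sum_cg_u^c,\qquad\|H_uf\|^2=\tfrac12\,\mathbb E\Big[|A_u|\sum_c(g_u^c)^2\Big].$$
Two compatible recolorings at distinct vertices $u,v$ span a square of four equally likely completions. Together, its corners contribute a positive multiple of $(f_{00}-f_{10}-f_{01}+f_{11})^2$ to $\langle H_uf,H_vf\rangle$ [Haq26, Lemma 4]. Two legal recolorings are incompatible only if $u\sim v$ and they use the same color. Hence $\langle H_uf,H_vf\rangle$ is nonnegative for nonadjacent $u,v$, and is at least $\sum_c\mathbb E[g_u^cg_v^c]$ for adjacent ones.

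By (3.3), the adjacent pairs contribute at least $-\delta\sum_u\|H_uf\|^2$ to $\|H_Uf\|^2$. Finally, $\sum_Sw_S\|H_Sf\|^2$ contains each diagonal term and each nonadjacent term with weight at most $1-2\delta$. ∎

### 3.3 The contribution of blocks

By (V3), $\partial B$ is independent and each of its vertices has exactly one neighbor in $B$. A *group* at a port $N\subseteq B$ is a set $S$ of singletons adjacent to $N$. Let $\gamma_S$ be the maximum of $\gamma(\sigma_B,\sigma_S)$ over all feasible conditionings of the colors outside $B\cup S$.

Put $D_N=P_{B\setminus N}-P_B$. Given the colors outside $B$, the function $D_Nf$ is the centered conditional expectation of $f$ given $\sigma_N$.

**Lemma 3.5 (Block elimination).** *For every group $S$ at $N\subseteq B$,*
$$\langle Q_Bf,H_Sf\rangle\ge-\sqrt{\gamma_S}\,\|D_Nf\|\,\|H_Sf\|-2\|H_Sf\|^2.$$

*Proof.* Put $g=P_Sf$ and $g'=P_{B\setminus N}\,g$. Since $P_S$ and $P_{B\setminus N}$ commute, $P_Sg'=g'$. Also $P_Bg'=P_Bg$ and $Q_Bg'=D_Ng$.

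Fix the colors outside $B\cup S$. On functions of $\sigma_B$, the operator $R=P_SP_BP_S$ is the two-step kernel $\sigma_B\to\sigma_S\to\sigma_B$. Its eigenvalues lie in $[0,\gamma_S]\cup\{1\}$. Averaging over the fixed colors gives
$$\|Q_SQ_Bg\|^2=\|Q_SP_Bg'\|^2=\langle g',(R-R^2)g'\rangle\le\gamma_S\langle g',(I-R)g'\rangle=\gamma_S\|D_Ng\|^2.$$
Since $f-g=Q_Sf$, it follows that
$$\|Q_SQ_Bf\|\le\sqrt{\gamma_S}\,\|D_Nf\|+2\|Q_Sf\|.$$
The updates in $S$ commute, so $\|Q_Sf\|^2\le\sum_{u\in S}\|Q_uf\|^2\le\|H_Sf\|^2$. As $H_Sf=Q_SH_Sf$, Cauchy–Schwarz finishes the proof. ∎

To bound $\gamma_S$, we need estimates on trees. Let $T$ be an induced tree of $G'$, and fix feasible colors outside it. The *list* of $v\in T$, meaning the colors absent from its neighbors outside $T$, has size at least $\deg_Tv+q-\deg v$. Let $p_{w\to v}$ be the law of $\sigma_w$ after deleting the edge $wv$. If $w$ is light, all its atoms are at most $1/(s_w+1)$. Define
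$$\alpha_v=\sum_c\ \prod_{w\in T,\ w\sim v}(1-p_{w\to v}(c)),$$
where $c$ ranges over the list of $v$. This is the expected number of list colors missed by independent samples from the laws $p_{w\to v}$. The tree recursion gives $p_{v\to w}(c)\le1/\alpha_v$.

Let $k_v$ be the number of light neighbors of $v$ in $T$. We claim that
$$k_v\ge2j_v\quad\Longrightarrow\quad\alpha_v\ge k_v/32.\tag{3.4}$$
After revealing the samples at the hub neighbors, $\ell\ge k_v+s-j_v\ge k_v/2$ colors remain. Since $1-p\ge4^{-p}$ for $p\le1/2$, convexity shows that at least $\ell\,4^{-k_v/\ell}\ge k_v/32$ of them survive in expectation.

**Lemma 3.6 (One edge).** *Put $b_v=\min\{1/s_v,\,64/k_v\}$ for light $v$, and $b_v=\min\{1,\,\max\{2j_v,64\}/k_v\}$ for a hub. Every edge $vw$ of $T$ satisfies $\gamma(\sigma_v,\sigma_w)\le b_vb_w$.*

*Proof.* Given $\sigma_w=c$, the law of $\sigma_v$ is $p_{v\to w}$ conditioned to avoid $c$. If $p$ is the largest atom of $p_{v\to w}$, two such laws are at distance at most $\min\{1,p/(1-p)\}$. By the bounds above, this is at most $b_v$. Apply (M1). ∎

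Call a hub $h$ in a port *flexible* if it has more than $j_h$ singleton neighbors, and *rigid* otherwise.

**Lemma 3.7 (Groups).**

*(a) Every group satisfies $\gamma_S\le1-\prod_{u\in S}(1-1/s_u)$.*

*(b) If $S$ is the set of all singleton neighbors of a flexible hub $h$, then $\gamma_S\le d^{-0.4}$.*

*Proof.* (a) Given $\sigma_B$, the vertices $u\in S$ are independent and uniform on sets of size at least $s_u$. Changing $\sigma_B$ adds at most one color to each set and removes at most one. The two laws of $\sigma_S$ can therefore be coupled to agree with probability at least $\prod_u(1-1/s_u)$. Apply (M1).

(b) Work in $T=B\cup S$ and write $\alpha=\alpha_h$. We first show
$$\alpha=\Omega\big(s+|S|/\log d\big).\tag{3.5}$$
Lemma 3.3(a) gives $j_h\le32a$, so (3.4) proves this when $k_h\ge64a$. Otherwise $|S|\le64s\log d$. Reveal the samples at the hub neighbors and tight neighbors of $h$. At least $k_h-d^{0.3}+s-j_h\ge s/2$ colors remain. Each survives the other samples with probability at least $(1-10/a)^{64a}=\Omega(1)$. This proves (3.5).

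Let $\pi$ be the law of $\sigma_h$ when the edges to $S$ are deleted. Put
$$p_u=p_{u\to h},\qquad t_c=\prod_{u\in S}(1-p_u(c)),\qquad\zeta=\sum_c\pi(c)t_c.$$
The tree recursion gives $\pi(c)/\zeta\le1/\alpha$. The actual law of $\sigma_h$ is $\nu(c)=\pi(c)t_c/\zeta\le1/\alpha$.

Let $A$ be the set of colors absent from $S$. The kernel $\sigma_h\to\sigma_S\to\sigma_h$ is
$$R(c,c')=\pi(c')\;\mathbb E\Big[\frac{\mathbf 1\{c'\in A\}}{\pi(A)}\ \Big|\ \sigma_h=c\Big].$$
Since $p_u(c)/(1-p_u(c))\le1/s$, we have
$$\mathbb P[c'\in A\mid\sigma_h=c]\ge\prod_{u\in S}\Big(1-\frac{p_u(c')}{1-p_u(c)}\Big)\ge t_{c'}\Big(1-\frac2s\sum_{u\in S}p_u(c')\Big).$$
Given that $S$ avoids $c$ and $c'$, any other color $b$ lies in $A$ with probability at most $t_b$. So the conditional mean of $\pi(A)$ is at most $\zeta+\pi(c)+\pi(c')\le\zeta(1+2/\alpha)$. Jensen's inequality now gives
$$R(c,c')\ge\nu(c')\Big(1-\frac2\alpha-\frac2s\sum_{u\in S}p_u(c')\Big).$$
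The right side does not depend on $c$. Summing over $c'$ bounds the Dobrushin coefficient of $R$ by $2/\alpha+2|S|/(s\alpha)$, which is $O(\log d/s)$ by (3.5). Finally, $\gamma(\sigma_B,\sigma_S)\le\gamma(\sigma_h,\sigma_S)$ by (M2). ∎

### 3.4 Choosing groups and shares

We partition each boundary $\partial B$ into groups and give each group a *share* $\theta_S>0$. Groups of different blocks are regarded as distinct. The *load* of a port $N$ is
$$\kappa_N=\sum_{S\text{ at }N}\gamma_S/\theta_S.$$

**Lemma 3.8.** *The groups and shares can be chosen so that $\sum_{S\ni u}\theta_S\le1-3\delta$ for every singleton $u$, every light port has load at most $2\delta$, and every cluster port has load at most $1-\omega/2$.*

*Proof.* **Light ports.** Each singleton $u$ adjacent to a light port $v$ forms its own group. By Lemma 3.6 and (M2), its $\gamma_S$ is at most $1/(s_us_v)$. Both endpoints are safe. By Lemma 3.3(b), these bounds sum, at either endpoint, to at most
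$$\frac1s\Big(\frac{10\Delta}a+\frac{d^{0.3}}s\Big)\le\frac{11}K\le\delta^2.$$
By (V3), these edges can be oriented with all outdegrees at most one. Give the group share $\delta$ if its edge points from $u$ to $v$, and share $1/(\delta s_us_v)$ otherwise. Each singleton spends at most $2\delta$, and each light port has load at most $2\delta$.

**Cluster ports.** The rigid hubs of a cluster port $C$ have at most $x_Ca\le32a$ singleton neighbors in total. Every ordinary neighbor has $1-y_u\ge1-\sqrt{0.51}>0.285$. Form the following groups. The bounds in the last column come from Lemma 3.7.

| Type | Group | $\theta_S$ | Bound on $\gamma_S$ |
|---|---|---|---|
| I | all singleton neighbors of one flexible hub | $d^{-0.001}$ | $d^{-0.4}$ |
| II | one exceptional singleton next to a rigid hub | $d^{-0.001}$ | $1/s$ |
| III | one ordinary singleton $u$ next to a rigid hub, if $x_C\le0.26$ | $\dfrac{x_C}{0.95(1-y_u)}$ | $\dfrac1{(1-y_u)a}$ |
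| IV | all ordinary singletons next to rigid hubs, if $x_C>0.26$ | $1-6\delta$ | $1-\omega$ |

For type IV we used $(1-1/(0.285a))^{32a}\ge\omega$.

By Lemma 3.3, types I and II contribute at most $62\log d\,(d^{-0.399}+d^{0.496}/s)=o(1)$ to $\kappa_C$. Only one of the other two types occurs at $C$. Type III contributes at most $0.95$, and type IV at most $(1-\omega)/(1-6\delta)$. Hence $\kappa_C\le1-\omega/2$.

**Total shares.** Fix a singleton $u$. By Lemma 3.3(a), it spends $o(1)$ on types I and II. For types III and IV there are three cases.

- If $u$ lies in a group of type IV, it is exceptional for every other adjacent cluster, because $1.99\cdot0.26>0.51$. So it spends $1-6\delta$.
- If $u$ lies in exactly one group of type III, it spends at most $0.26/(0.95\cdot0.285)<0.97$.
- If $u$ lies in at least two groups of type III, add (3.2) for two of their clusters. Since $y_u^2\ge y_u-1/4$,
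$$\sum_{C\sim u}x_C\le\frac{2(0.51-y_u^2)}{1.99}\le\frac{2(0.76-y_u)}{1.99}\le0.77(1-y_u).$$
So $u$ spends at most $0.77/0.95<0.97$.

Including light ports, the total is at most $1-4\delta+o(1)$. ∎

### 3.5 Covariance analysis

**Lemma 3.9.** *Every block $B$ satisfies $\sum_N\kappa_N\|D_Nf\|^2\le(1-\delta)\|Q_Bf\|^2$, where $N$ ranges over its ports.*

*Proof.* It suffices to prove this with the colors outside $B$ fixed. Put
$$g_N=D_Nf,\qquad\Phi=\sum_N\kappa_Ng_N,\qquad E=\sum_N\kappa_N\|g_N\|^2.$$
Then $E=\langle Q_Bf,\Phi\rangle$. By Cauchy–Schwarz, it is enough to show $\|\Phi\|^2\le(1-\delta)E$.

**Reduction to path sums.** The nodes of $B$ form a tree, which we root arbitrarily. Define
$$\Gamma_t=\max_N\sum_{N'}\kappa_{N'}\,\gamma(\sigma_N,\sigma_{N'}),$$
where $N$ is any node and $N'$ ranges over the ports exactly $t$ levels below it.

Reveal the nodes one at a time, parents first. By the Markov property, revealing $N$ changes only the conditional expectations of the terms of $\Phi$ in its subtree. The martingale increment therefore has norm at most $\sum_{N'}\kappa_{N'}\gamma(\sigma_N,\sigma_{N'})^{1/2}\|g_{N'}\|$, summed over the ports in that subtree. Split this sum by level and apply Cauchy–Schwarz within each level. The increments are orthogonal, and a port has at most one ancestor at each distance. Minkowski's inequality then gives
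$$\|\Phi\|\le\sqrt E\,\sum_{t\ge0}\sqrt{\Gamma_t}.\tag{3.6}$$
Apply Lemma 3.6 with $T=B$. By (M2), $\gamma(\sigma_N,\sigma_{N'})$ is at most the product of $b_vb_w$ over the edges $vw$ joining consecutive nodes on the path from $N$ to $N'$.

**Levels zero and one.** We have $\Gamma_0\le1-\omega/2$. For a light node, Lemma 3.3(a) bounds the sum at level one by $(64+62\log d)/s=o(1)$. For a cluster $C$ with a port child, all children are light, and Lemma 3.3(a),(b) bound the sum by
$$2\delta\sum_{h\in C}\Big(\frac{10\,k_hb_h}a+\frac{d^{0.3}}s\Big)\le2\delta\,(20x_C+o(1)).$$
Since $x_C\le32$, we get $\Gamma_1\le1400\delta$.

**Deeper levels.** Let $t\ge2$, and run the following random walk on the nodes of $B$. At a light vertex $v$, a fair coin decides between a uniform light neighbor and a uniform choice among the $n_v$ adjacent clusters. At a cluster $C$, choose a uniform $h\in C$ and then a uniform light neighbor of $h$. The walk stops if a choice is impossible.

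Distinct paths of length $t$ are disjoint events. So $\Gamma_t$ is at most the largest ratio, over paths of length $t$ ending at a port, between $\prod b_vb_w$ and the probability of the path.

Put $z_C=m_C$ for clusters and $z_v=\sum_{C\sim v}m_C$ for light vertices. The three kinds of step have ratio at most
$$\frac{2k_vb_v}s\le\frac{128}s,\qquad\frac{2n_v}s\le\frac{2z_v\log d}s,\qquad\frac{|C|\,k_hb_h}s\le64z_C^2\log^2d.$$
Thus a step from $N$ has ratio at most $128(1+z_N)^2\log^2d$, with an extra factor $1/s$ if $N$ is light. Clusters are never adjacent, so at least $\lfloor t/2\rfloor\ge t/3$ steps start at light nodes.

The nodes of the path, together with all clusters adjacent to its light nodes, form a subtree with at most $t+1$ light vertices. It contains a port, which is safe. Its clusters therefore satisfy
$$\sum_Cm_C\le30(t+2)+1.001(t+1)\le62t.$$
Each cluster contributes to at most three of the numbers $z_N$ on the path. By the AM–GM inequality, the product of $1+z_N$ over the $t$ steps is at most $187^t$. Hence
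$$\Gamma_t\le\big(128\cdot187^2\,s^{-1/3}\log^2d\big)^t\le d^{-t/7}.$$

The sum in (3.6) is now at most $\sqrt{1-\omega/2}+\sqrt{1400\delta}+o(1)\le1-\delta$. ∎

### 3.6 Assembling the Bochner inequality

*Proof of Theorem 3.2.* Put $\rho=\delta/(4\Delta)$ and $\mathcal L=H_U+\rho\sum_BQ_B$. Dropping products of commuting positive semidefinite operators gives
$$\|\mathcal Lf\|^2\ge\|H_Uf\|^2+\rho^2\sum_B\|Q_Bf\|^2+2\rho\sum_B\ \sum_{S\text{ group of }B}\langle Q_Bf,H_Sf\rangle.$$
For a group at $N$, Lemma 3.5 and the AM–GM inequality give
$$2\rho\langle Q_Bf,H_Sf\rangle\ge-\rho^2\frac{\gamma_S}{\theta_S}\|D_Nf\|^2-(\theta_S+4\rho)\|H_Sf\|^2.$$
A singleton lies in at most $\Delta$ groups, so Lemma 3.4 applies with $w_S=\theta_S+4\rho$. Together with Lemma 3.9, it yields
$$\|\mathcal Lf\|^2\ge\delta\sum_u\|H_uf\|^2+\delta\rho^2\sum_B\|Q_Bf\|^2\ge\delta\rho\,\langle f,\mathcal Lf\rangle.$$

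We prove irreducibility by induction on the number of singletons. Without singletons the blocks are independent. Otherwise, delete a singleton $u$ and connect the restrictions of two completions. By (V3), each move changes at most one neighbor of $u$. Since $|A_u|\ge2$, we can first move $u$ away from that neighbor's new color. At the end, give $u$ its target color.

Thus $\mathcal L$ has gap at least $\delta\rho$. The theorem follows from $\mathcal L\preceq qL$. ∎

## 4 Blocks and safe vertices in $G(n,d/n)$

Let $F$ be the set of vertices that lie in a unicyclic subgraph of $G$ with score at least $-3$. We show that $F$ is small, and that valid partitions exist once $F$ is colored.

### 4.1 A moment estimate for scores

**Lemma 4.1.** *With high probability, $|F|\le\log\log n$, and every subtree of $G$ with nonnegative score has at most $2\log_2n$ vertices.*

*Proof.* Write $d^{\psi(v)}=\phi(\deg v)$. We first bound $\mathbb E\phi(\xi)$.

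Chernoff's bound gives $\mathbb P[\xi\ge d+ya]\le d^{-(1-o(1))y^2}$ uniformly for $0\le y\le1$. Light degrees therefore contribute at most $d^{-1.001+o(1)}$.

Given $\xi>\Delta$, the excess $\xi-\Delta$ is dominated by a geometric variable with ratio $d/\Delta=e^{-(1+o(1))a/d}$. Since $1.99(\log d)/a=(0.995+o(1))a/d$, the conditional mean of $\phi(\xi)$ is at most $(200+o(1))e$. Hence $\mathbb E\phi(\xi)\le6\cdot10^{-6}/d$.

For $\xi\le2d$ we have $(\xi)_c\le(2d)^c$. For larger $\xi$, use $\mathbf 1\{\xi>2d\}\le2^{\xi-2d}$ and the identity $\mathbb E[(\xi)_cz^\xi]=(zd)^ce^{(z-1)d}$ with $z=2+o(1)$. For every integer $c\ge0$, this gives
$$\mathbb E[(\xi)_c\,\phi(\xi)]\le(2d)^c\,\mathbb E\phi(\xi)+(3d)^ce^{-\Omega(d)}.$$
We claim that, with high probability,
$$\sum_v(\deg v)_c\,\phi(\deg v)\le10^{-5}(3d)^c\,\frac nd\qquad\text{for all }c\ge0.\tag{4.1}$$
For each fixed $c$, this follows from convergence in probability. Moreover, $\phi(j)\le e\,2^j$, so the left side has mean $O_d(n(2d)^c)$ uniformly in $c$. By Markov's inequality, (4.1) fails for a given $c$ with probability $O_d((2/3)^c)$. These bounds are summable, which proves the claim.

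Condition on a typical degree sequence satisfying (4.1). Fix a graph on $[k]$ with $e\in\{k-1,k\}$ edges and degrees $c_1,\dots,c_k$. Weight each of its embeddings into $G$ by $\prod_v\phi(\deg v)$. By (2.2), the expected total weight is at most
$$O_d(1)\,(dn/2)^{-e}(3d)^{2e}(10^{-5}n/d)^k\le O_d(1)\,n^{k-e}(18\cdot10^{-5})^k.$$
There are at most $8^k$ degree sequences. Each is realized by at most $(2e-1)!!/\prod_ic_i!\le2^kk!/\prod_ic_i!$ graphs, and each subgraph of $G$ is counted $k!$ times. Consequently,
$$\mathbb E\sum_{Y:\ k\text{ vertices},\ e\text{ edges}}d^{\operatorname{sc}(Y)}\le O_d(1)\,n^{k-e}\,4^{-k}.$$
So $\sum_Y2^{|V(Y)|}d^{\operatorname{sc}(Y)}$ has mean $O_d(1)$ over unicyclic subgraphs, and mean $O_d(n)$ over subtrees. Markov's inequality gives both assertions. ∎

### 4.2 From heavy trees to blocks

Let $G'$ be any induced subgraph of $G-F$. Call a subtree $T$ of $G'$ *heavy* if $\operatorname{sc}(T)\ge6(\operatorname{len}(T)+1)$.

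**Lemma 4.2.** *The vertices that lie in heavy trees induce a forest in $G'$.*

*Proof.* Adding an edge between two vertices of a subgraph does not decrease its score. As $G'$ avoids $F$, heavy trees are therefore induced.

Suppose the lemma fails. Choose a cycle $O$ and a partition of its vertices into consecutive arcs $I_1,\dots,I_r$, with each $I_i$ contained in a heavy tree $T_i$, so that $r$ is as small as possible. Then $r\ge2$, and each $I_i$ is a path in $T_i$.

We claim that $T_i$ and $T_j$ are disjoint whenever $I_i,I_j$ are distinct and not cyclically consecutive. Suppose they meet. Then $r\ge4$, and any two vertices of $T_i\cup T_j$ are joined within this union by a path made of at most two arcs.

- If $O$ leaves $T_i\cup T_j$, take a maximal subpath of $O$ outside the union. It lies on one side between $I_i$ and $I_j$, so it meets at most $r-3$ arcs. Closing it through $T_i\cup T_j$ gives a cycle with at most $r-1$ arcs.
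- Otherwise, take a maximal subpath of $O$ outside $T_i$. It exists because $T_i$ is an induced tree, and it lies in $T_j$. Closing it through $T_i$ gives a cycle with two arcs.

Both cases contradict minimality, which proves the claim.

The trees can now be split into three classes, each consisting of pairwise disjoint trees. Choose a class carrying at least a third of $\Lambda=\sum_i(\operatorname{len}(T_i)+1)$. Its union with $O$ is connected and contains a cycle. Extend the class to a spanning tree of this union, and add one more edge. Since $O$ has at most $\Lambda$ light vertices, the resulting unicyclic graph has score at least $2\Lambda-1.001\Lambda>0$. This contradicts the definition of $F$. ∎

**Theorem 4.3 (Valid partitions).** *Every induced subgraph $G'$ of $G-F$ has a valid partition. With high probability, $F$ and such a partition can be computed in polynomial time for every given $G'$.*

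*Proof.* A cycle with at most two light vertices has score above $-3$, so (V2) holds.

Let $W_0$ be the set of vertices of $G'$ that are not safe. For $r=1,2$, let $W_r$ consist of the vertices reachable from $W_0$ by a path with at most $r$ light vertices after its first vertex. Let $W$ consist of $W_1$ and all hubs of $G'$.

Singletons are safe because $W_0\subseteq W_1$. If a node meets $W_0$, all its neighbors lie in $W_1$, so it is not a port. This proves (V1).

Every vertex of $W_2$ lies in a heavy tree. To see this, take a tree witnessing that the first vertex of the path is not safe, and append the part of the path after its last visit to that tree. The score drops by at most $2.002$, and $\operatorname{len}$ grows by at most $2$. By Lemma 4.2, $W_2$ induces a forest.

Each block is either contained in $W_1$ or is a single cluster. In the first case, $B\cup\partial B\subseteq W_2$. In the second, $B\cup\partial B$ induces a tree by (V2). All edges at light ports lie inside $W_2$. This proves (V3).

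The expected number of $k$-vertex subtrees of $G$ is at most $n(ed)^k$. With high probability, all subtrees and unicyclic subgraphs on at most $2\log_2n$ vertices can thus be listed in polynomial time, by increasing size. By Lemma 4.1, this list determines $F$ and $W_0$. Scores need only be computed approximately: the proofs are unchanged if $F$ or $W_0$ also includes subgraphs that miss the relevant threshold by less than one. ∎

## 5 The threshold for existence of a completion

In this section, $q\ge4$ and $d>0$ are fixed, and asymptotic notation refers to $n\to\infty$. Condition on a typical degree sequence. Call the first $\lfloor n^{0.01}\rfloor$ vertices of degree $q+1$ *terminals*.

### 5.1 Paths of saturated vertices

**Lemma 5.1.** *Let $Y$ be a bounded-degree graph with $v\le\log^2n$ vertices and $e$ edges. Require $t$ of its vertices to be mapped to terminals, and $w$ others, all of degree two, to saturated vertices. If $v-w=O(1)$, the expected number of such embeddings is $O\big((\beta+o(1))^w\,n^{v-e-0.99t}\big)$.*

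*Proof.* Sum (2.2) over the images of the vertices. Since $\mathbb E[(\xi)_2\mathbf 1\{\xi\ge q\}]=d\beta$, each of the $w$ vertices contributes $(\beta+o(1))2m$. Each terminal contributes $O(n^{0.01})$, and each remaining vertex contributes $O(n)$. ∎

*Proof of Theorem 1.2(1).* Let $\beta<1$. By Lemma 5.1, with high probability no path of saturated vertices has length $\lceil\log^{3/2}n\rceil$. A connected graph with two cycles contains a path with two additional edges between its vertices. The expected number of saturated configurations of this kind below that length is $O(n^{-1})\sum_kk^4(\beta+o(1))^k=o(1)$. So every component of saturated vertices is a tree or unicyclic.

A proper partial coloring has a completion exactly when it extends to the saturated vertices, because all other vertices can then be colored greedily. Dynamic programming on the components decides this. ∎

### 5.2 Embedding a constraint graph

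Assume $\beta>1$ and put $\ell_n=1.2\log_\beta n$. A *link* is a path of saturated vertices, of length at most $\ell_n$, between two distinct terminals.

**Lemma 5.2.** *Let $\mathcal K$ be a loopless multigraph on at most $n^{0.005}$ vertices, with all degrees in $\{1,2,3\}$. A randomized polynomial-time algorithm finds, with high probability, a subdivision $X\subseteq G$ of $\mathcal K$ with these properties.*

*(a) Each edge of $\mathcal K$ becomes a link with at least four interior vertices.*

*(b) $X$ is induced. For $i=1,2,3$, the set $X_i$ of vertices at distance $i$ from $X$ is independent, and each of its vertices has exactly one neighbor at distance $i-1$.*

*Proof.* We work in the configuration model. The algorithm runs on $G$ by ordering the edges at each vertex at random, and events of high probability transfer by Section 2.1.

Choose three half-edges at each terminal. From each of them in turn, run a breadth-first search that exposes the partners of its active half-edges. An exposure is a *collision* if the partner belongs to a terminal or to a vertex already met in any search. If it instead reaches a new saturated vertex, that vertex joins the search, and its other half-edges join the next generation. The search *succeeds* and stops when a completed generation has at least $n^{0.55}$ half-edges. It is abandoned after $0.59\log_\beta n$ generations.

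The vertices met in all searches carry at most $n^{0.57}$ half-edges. Given the past, an exposure is thus a collision with probability at most $n^{-0.4}$, and a collision destroys at most one other active half-edge. Up to $o(1)$ in total variation, the number of half-edges activated has the law of $\xi\mathbf 1\{\xi\ge q-1\}$, whose mean is $\beta$. It therefore dominates a fixed bounded variable with mean arbitrarily close to $\beta$.

By Hoeffding's inequality, a generation of size $g$ is followed by one of size at least $\beta^{0.95}g$, except with probability $2e^{-\Omega(g)}$. The first generation exceeds any prescribed constant with probability bounded away from zero. Since $0.95\cdot0.59>0.55$, each search succeeds with probability $\Omega(1)$, given the past. With high probability, $\Omega(n^{0.01})$ terminals have three successful searches.

With high probability there are at most $n^{0.2}$ collisions in total. Each successful search then retains at least $n^{0.55}/2$ unmatched half-edges. Two such sets fail to be joined by the remaining matching with probability $e^{-\Omega(n^{0.1})}$. So, with high probability, every two successful searches are joined.

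Map the vertices of $\mathcal K$ to terminals with three successful searches. Route each edge through its own pair of searches. This gives internally disjoint links.

By Lemma 5.1, the expected number of links of length at most four is $O(n^{-0.98})$, which proves (a).

If (b) fails, at most seven edges outside $X$ form one of the following: a path between two vertices of $X$, a cycle through a vertex of $X$, or a path from $X$ to a cycle. Add these edges to one or two links containing their attachment points. The quantity $v-e-t$ of Lemma 5.1 is then $-2$ for one link and $-3$ for two. There are $\log^{O(1)}n$ shapes, so the expected number of such configurations is at most
$$n^{1.2-2+0.02+o(1)}+n^{2.4-3+0.04+o(1)}=o(1).\qquad∎$$

### 5.3 The reduction

Consider constraint systems of the following form. Each variable has domain $\{1,2\}$ or $\{1,2,3\}$ and occurs in one to three constraints. Each constraint forbids one pair of values for two distinct variables.

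Satisfiability of such systems is NP-complete. Start from satisfiability with clauses of size two or three and at most three occurrences per variable [Tov84]. Add one variable per clause that selects a literal, and forbid selecting a false literal.

*Proof of Theorem 1.2(2).* Given a system with $k$ variables, put $n=k^{200}$, sample $G$, and embed the constraint graph by Lemma 5.2.

Every vertex of $X$ has at least $q-2$ neighbors in $X_1$, and these have no other neighbor in $X\cup X_1$. By coloring all of $X_1$, we can therefore leave each vertex of $X$ any prescribed list of two or three colors. Leave each branch vertex the domain of its variable.

Suppose a link with interior vertices $w_1,\dots,w_r$ must forbid the pair $(c,c')$. Choose colors $c=c_0,c_1,\dots,c_r=c'$ with consecutive colors distinct and $c_2\ne c_0$. Leave $w_i$ the list $\{c_{i-1},c_i\}$.

- If the first endpoint has color $c_0$, each $w_i$ is forced to $c_i$. The link has exactly one coloring, unless the last endpoint has color $c_r$, in which case it has none.
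- If the first endpoint has another color, give $w_1$ the color $c_0$ and color $w_r,\dots,w_2$ greedily. This is proper because $c_0\notin\{c_1,c_2\}$.

Thus $X$ can be colored from its lists exactly when the system is satisfiable.

Every such coloring extends to $G$ if $G$ is $(q-1)$-colorable. Use a $(q-1)$-coloring beyond distance three from $X$, and color $q$ on $X_3$. Give each vertex of $X_2$ a color other than $q$ and that of its neighbor in $X_1$.

Now suppose an algorithm decides existence on a set of graphs of probability bounded away from zero. Amplify its success probability and use it to build a completion one vertex at a time. Accept only if the result is proper. This never accepts an unsatisfiable system, and it accepts a satisfiable one with probability bounded away from zero. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Theorem 1.2(3).* Given a CNF formula, add a new literal $z$ to every clause. Split long clauses, and replace variables by cycles of copies joined by implications, keeping one spare copy $z_0$ of $z$. Let the value $1$ mean true. We obtain a system with $k$ variables in which $z_0$ occurs in two constraints. It has a known solution with $z_0=1$. It has a solution with $z_0=2$ exactly when the formula is satisfiable.

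For $1\le i\le k^2$, add variables $z_i,z_i'$ with domain $\{1,2\}$. Forbid $(z_{i-1},z_i)=(1,2)$ and $(z_i,z_i')=(1,2)$. Embed this system as above with $n=(3k^2)^{200}$. The known solution and an efficiently found $(q-1)$-coloring give a completion, which we supply to the sampler.

If $z_0=1$, all new variables and all their links are forced. So at most $3^{3k\ell_n}=e^{O(k\log k)}$ colorings of $X$ have $z_0=1$. If the formula is satisfiable, at least $2^{k^2}$ colorings have $z_0=2$: set every $z_i=2$ and choose the $z_i'$ freely.

Since $X_1$ is entirely precolored, all colorings of $X$ have equally many extensions to $G$. For a satisfiable formula, a uniform completion therefore has $z_0=2$ with probability $1-o(1)$. The sampler then reveals a satisfying assignment with probability at least $1/2-o(1)$, and $\mathrm{NP}=\mathrm{RP}$ follows as before. ∎

## 6 Proof of the main theorem

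*Proof of Theorem 1.1.* We first verify (3.1). By (2.1), with high probability there are at most $nd^{-0.8}$ tight vertices and at most $10n/d$ hubs. We use the following theorem of Le, Levina and Vershynin [LLV17, Theorem 1.1]. With high probability, if deleting all edges at a set of at most $10n/d$ vertices leaves maximum degree at most $2d$, then the resulting adjacency matrix is within $O(\sqrt d)$ of $\frac dn(\mathbf J-I)$ in operator norm. Apply this to the hubs and restrict to the light vertices.

By (2.1), $d\,\mathbb P[\xi\ge\Delta+s]\to10^{-8}e^{-K}$ as $d\to\infty$. Put $\beta_0=10^{-9}e^{-K}$. For large $d$, the condition $\beta\le\beta_0$ then implies $q\ge\Delta+s$. Work on the events of (3.1), Lemma 4.1 and Theorem 4.3. None of them depends on the partial coloring.

Suppose first that all of $F$ is precolored. The clusters are trees, so we can decide by dynamic programming whether the partial coloring extends properly to them. If it does, coloring the light vertices greedily gives a completion.

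Compute a valid partition. Repeatedly choose a uniform singleton or block and resample it from its conditional law. Blocks are trees, so each step takes polynomial time. The chain is positive semidefinite, has at most $q^n$ states, and has gap $\Omega_{d,q}(1/n)$ by Theorem 3.2. It is therefore within distance $\varepsilon$ of uniform after $O_{d,q}\big(n(n+\log(1/\varepsilon))\big)$ steps.

The class of partial colorings covering $F$ is closed under coloring more vertices. The standard reduction from counting to sampling [JVV86] thus applies: estimate the marginal of an uncolored vertex, fix its most frequent color, and repeat.

For a general partial coloring, enumerate the at most $q^{\log\log n}$ ways to color the rest of $F$. Approximate the number of completions of each, with accuracy and failure probability sufficiently small, and add the results. To sample, choose one of them with probability proportional to its estimate and run the sampler above. ∎

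*Proof of Corollary 1.3.* For fixed $t$ and $q=q_d(t)+O(1)$, equation (2.1) gives $\beta(d,q)\to e^{-t/2}/\sqrt{4\pi}$ as $d\to\infty$. The limit is below $\beta_0$ for a large constant $t_0$, and above $1$ for $t=-3$. Also, $\beta$ decreases in $q$. When $q\ge2d/\log d$ and $d$ is large, a greedy algorithm finds a $(q-1)$-coloring with high probability [AM97]. Apply Theorems 1.1 and 1.2. ∎
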